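# Locating Edges in Image Sequences with Noise-Free Accuracy under Arbitrary Stationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Image sequences from satellites, microscopes and medical scanners carry noise that is correlated in space and time, and the correlation is rarely known. This paper asks how much accuracy such noise takes away from the estimation of a moving edge. We consider a sharp edge that is the graph of a Hölder function of known smoothness $\gamma>1$, and that separates two Lipschitz intensity surfaces with a jump bounded away from zero. We construct an estimator that uses no information about the noise. For every such edge, every rectangular pixel grid and every stationary Gaussian noise of bounded variance, its $L^q$ risk in the interior of the image is at most a constant times the minimax risk, over a small Hölder ball around that edge, of an observer who has *noise-free* data. No mixing condition or decay of correlation is required, and no logarithmic factor is lost. For instance, from $n$ frames of $n\times n$ pixels, an edge surface with a continuous nonsingular Hessian is recovered with mean error $O(n^{-3/2})$, far below the pixel width. Correlation does affect the tail of the error, and we determine the worst-case form of that tail. A denoising bound follows in which only the smooth part of the image is affected by the correlation.

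**Keywords:** Correlation; Edge estimation; Image sequence; Jump regression analysis; Long-range dependence; Minimax risk; Regular grid; Sub-pixel accuracy

## 1. Introduction

Many image sequences are collected in order to follow a boundary, such as a shoreline, the limit of a city or the wall of a vessel. The boundary often moves by less than a pixel between frames, so it has to be located with sub-pixel accuracy. The noise in such sequences is seldom independent. Line scanners produce stripes, a sensor can add the same pattern to every frame, and electrical interference is periodic. In these examples the correlation does not decay with distance at all. This paper concerns the accuracy with which an edge can be located when nothing is known about the correlation.

Edge estimation and edge-preserving smoothing are the subject of jump regression analysis (JRA; cf., Qiu 2005, Gijbels et al. 2006). For independent noise and $N$ randomly placed design points, an $m$-dimensional edge of smoothness $\gamma$ can be estimated at the optimal rate $N^{-\gamma/(\gamma+m)}$ (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995; see Kim and Ohn 2026 for recent work). On a regular grid the worst-case error is of the order of one pixel (Korostelev and Tsybakov 1993), while the error for a given edge depends on its arithmetic relation to the grid. Hall and Raimondo (1997, 1998) studied this effect in the plane, and came within a logarithmic factor of the optimal rate with local linear approximations.

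Less is known for dependent noise. Chambaz (2002) estimated change sets in random fields under conditions of mixing type. Ben Hariz et al. (2007) showed that a change point in a sequence can be located at the usual rate when correlations decay polynomially. More generally, correlation is known to be hard to separate from a smooth mean (e.g., Altman 1990, Opsomer et al. 2001). Our starting point is the paper of Yi and Qiu (2021), which brings together moving edges, a regular grid and unknown spatio-temporal correlation. They proposed a one-sided local linear smoother and studied its pointwise consistency under exponentially decaying mixing coefficients. The best attainable accuracy, and the part of it that is lost to correlation, were left undetermined.

We show that, for a single smooth edge with a jump bounded away from zero, stationary Gaussian noise costs only a constant factor, whatever its correlation. The benchmark is an observer who is told exactly on which side of the edge every pixel lies. The comparison holds for each edge and each grid, so it does not require solving the lattice point problem that determines the noise-free rate. To our knowledge it is new even for independent noise. The main tool is a family of filters that respond to a sub-pixel displacement of a curved edge although their frequency response is uniformly small. Stationary noise of bounded variance has little effect on such a filter, wherever its power is concentrated.

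Section 2 describes the model and the estimator. Section 3 gives the comparison theorem and its consequences, and Section 4 contains some concluding remarks. All proofs are in Appendix A.

## 2. Materials and Methods

The model is given in Subsection 2.1, the filters in Subsection 2.2, and the estimator in Subsection 2.3.

### 2.1. JRA model

Write a point as $z=(u,y)$, with $u\in\mathbb R^m$ and $y\in\mathbb R$. For an image sequence, $m=2$ and $u=(x,t)$. A single image has $m=1$, and a sequence of volumes has $m=3$. For arbitrary positive integers $n_1,\dots,n_m,n$, let
$$\Gamma=n_1^{-1}\mathbb Z\times\cdots\times n_m^{-1}\mathbb Z\times n^{-1}\mathbb Z,\qquad N=n_1\cdots n_m\,n,\qquad \Omega=[-1,1]^{m+1}.$$
Points of $\Gamma$ are called pixels. We observe
$$Z(z)=f(z)+\varepsilon(z),\quad z\in\Gamma\cap\Omega,\qquad f=f_0+(f_1-f_0)\chi_g,\qquad \chi_g(u,y)=I\{y>g(u)\}.\tag{1}$$
The edge $g$ is to be estimated on $U=[-1/2,1/2]^m$.

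Distances are measured in the maximum norm, $B(u,s)$ is the closed cube with center $u$ and half-width $s$, and $|S|$ is the Lebesgue measure of a set $S$. Fix $\gamma>1$, and let $\ell$ be the largest integer less than $\gamma$. The Hölder norm $\|g\|_\gamma$ on $[-1,1]^m$ is the largest of the supremum norms of the derivatives of order at most $\ell$ and the $(\gamma-\ell)$-Hölder constants of those of order $\ell$. For finitely supported real weights $w$ on $\Gamma$, put
$$\langle w,Z\rangle=\sum_z w(z)Z(z),\qquad \widehat w(\xi)=\sum_z w(z)e^{\mathrm i\xi\cdot z},\qquad \|w\|_*=\sup_\xi|\widehat w(\xi)|.$$
We make the following assumptions, with $L\ge2$ and $a,\sigma>0$.

- **(C1)** $\|g\|_\gamma\le L$ and $|g|\le1/2$.
- **(C2)** $f_0$ and $f_1$ are bounded by $L$ and $L$-Lipschitz on $\Omega$, and $|f_1-f_0|\ge a$ on the graph of $g$.
- **(C3)** $E\exp\langle w,\varepsilon\rangle\le\exp(\sigma^2\|w\|_*^2/2)$ for all $w$ supported in $\Gamma\cap\Omega$.

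Condition (C3) holds for **every** centered stationary Gaussian field with variance at most $\sigma^2$. Indeed, its spectral measure $F$ has mass at most $\sigma^2$, so
$$\operatorname{Var}\langle w,\varepsilon\rangle=\int|\widehat w|^2\,dF\le\sigma^2\|w\|_*^2.$$
By Parseval's identity, (C3) also covers moving averages, with square-summable coefficients, of independent centered uniformly sub-Gaussian variables. The estimator uses $\gamma$, $L$ and $a$. It does not use $\sigma$, $f_0$, $f_1$ or the correlation.

### 2.2. Filters with a uniformly small frequency response

Fix $u_0\in U$. Polynomials in $u$ have degree at most $\ell$ and are written as $p(u)=\sum_\alpha p_\alpha(u-u_0)^\alpha$. Let $[p]_h=\max_\alpha|p_\alpha|h^{|\alpha|}$, where $|\alpha|$ is the order of the multi-index. For integers $j\ge0$ and $r\ge1$, define
$$h_j=2^{-j},\qquad\lambda=8^{\ell r},\qquad b=h_j\lambda^{-K},\qquad\delta=\lambda b^\gamma,\qquad\text{where } K=\lceil3/(\gamma-\ell)\rceil.\tag{2}$$
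Thus $b\le\lambda^{-3}$ and $\delta\le\lambda^{-2}$.

Partition $B(u_0,b)$ into $\lambda^{3m}$ equal cubes, called cells. A cell $Q$ is *occupied* for a polynomial $p$ if there are pixels $z_Q^\pm=(u^\pm,y^\pm)$ with
$$u^\pm\in Q,\qquad 2\delta\le\pm\{y^\pm-p(u^\pm)\}\le5\delta.$$
One such pair is fixed for each occupied cell. Here and below, choices are made lexicographically. We call $p$ *resolved at* $(j,r)$ if at least half of the cells are occupied. This property does not involve the observed intensities.

Let $p$ be resolved, with $J$ occupied cells, and let $\mathbf 1_z$ be the unit mass at $z$. The filter $w$ of $p$ takes one of two forms.

**Flat case.** Suppose that $|p_\alpha|b^{|\alpha|}\le\lambda^2\delta$ whenever $|\alpha|\ge2$. With $\Delta_Q=z_Q^+-z_Q^-$ and $H=\sum_{k=1}^\lambda(2k-1)^{-1}$, let
$$w=\frac1{JH}\sum_{Q\text{ occupied}}\ \sum_{k=1}^{\lambda}\frac{\mathbf 1_{z_Q^-+k\Delta_Q}-\mathbf 1_{z_Q^-+(1-k)\Delta_Q}}{2k-1}.\tag{3}$$
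This is an average of discrete Hilbert transforms along lattice lines that graze the candidate edge. The use of the Hilbert transform to find a jump goes back to Lukács (1920); see also Gelb and Tadmor (1999).

**Curved case.** Otherwise, a straight line may leave the edge too quickly, and we proceed differently. Let
$$\kappa=\frac1{2J}\sum_{Q\text{ occupied}}(\mathbf 1_{z_Q^+}-\mathbf 1_{z_Q^-}),\qquad\check\kappa(z)=\kappa(-z).$$
Write $(-1)^rT_{2r+1}(x)/(2r+1)=\sum_{k=0}^r\mu_kx^{2k+1}$, where $T_{2r+1}$ is the Chebyshev polynomial, so that $\mu_0=1$. With $*$ denoting convolution on $\Gamma$, let
$$w=2\sum_{k=0}^r\mu_k\,\kappa*(\kappa*\check\kappa)^{*k}.\tag{4}$$
The term $k=0$ is the usual difference of two one-sided averages. The remaining terms cancel its response to the noise. They are combinations of translates of $\kappa$, and they barely respond to the edge, because most translates of a curved surface do not fit it. Test functions built from polynomials in a trigonometric sum go back at least to Cohen (1960), and a similar logarithmic trade-off occurs for almost idempotent measures (Méla 1982).

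### 2.3. Scale selection and the edge estimator

Start from $p_0=0$. Given $p_j$, a polynomial $p$ is *accepted at* $(j,r)$ if

1. $p_\alpha\in b^{\gamma-|\alpha|}\mathbb Z$ for all $\alpha$, and $[p-p_j]_{h_j}\le(L+1)h_j^\gamma$;
2. $p$ is resolved at $(j,r)$, and its filter $w$ is supported in $\Omega$;
3. $|\langle w,Z\rangle|\ge a/2$.

Find the largest $r$ at which some polynomial is accepted, and let $p_{j+1}$ be one such polynomial. If none is accepted, let $p_{j+1}=p_j$. A resolved polynomial requires at least $\lambda^{3m}/2$ grid values of $u$ in $B(u_0,b)$, so only finitely many pairs $(j,r)$ are involved. The estimator is
$$\widehat g(u_0)=\lim_{j\to\infty}p_j(u_0).\tag{5}$$
No bandwidth has to be supplied. The recursion stops refining when the pixels near the edge no longer allow it.

## 3. Results

### 3.1. Statistical properties

Fix $1\le q<\infty$, and write
$$\mathcal R(g)=E\int_U|\widehat g(u)-g(u)|^q\,du.$$
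Positive constants $C$ and $c$ may change from line to line. They depend only on $m,\gamma,L,a,\sigma,q$ and on the fixed parameters named in each statement. They never depend on the grid, the particular edge or the correlation.

The first proposition describes the filters.

**Proposition 1.** *Let $p$ be resolved at $(j,r)$, with filter $w$. Then*
$$\sum_zw(z)=0,\qquad\sum_z|w(z)|\le2\cdot6^r,\qquad\|w\|_*\le C/r.\tag{6}$$
*Suppose also that $r$ exceeds a constant depending on $m$ and $\gamma$, and that a polynomial $\tau$ satisfies $|g-\tau|\le\delta$ on $B(u_0,(2r+1)b)$. Then*

*(i) $|\langle w,\chi_g\rangle-1|\le C(3/4)^r$ if $\tau=p$;*

*(ii) $|\langle w,\chi_g\rangle|\le C(3/4)^r$ if $[p-\tau]_b\ge\lambda^2\delta$.*

The risk can now be bounded in terms of the pixel-free slabs along the edge. For $0<s\le1/4$ and $d\in\mathbb R$, let $\mathcal E_g(s,d)$ be the set of $u\in[-3/4,3/4]^m$ for which
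$$\{(v,y):v\in B(u,s),\ |y-g(v)-d|\le s^\gamma\}\tag{7}$$
contains no point of $\Gamma$. For fixed $0<\zeta\le4^{-\gamma}$ and any $A\in\mathbb R$, let
$$\Phi_g(A)=\sum_s s^{\gamma q}\,|\mathcal E_g(s,As^\gamma)|,$$
where $s$ runs over the integer powers of 2 with $(1+|A|)s^\gamma\le\zeta$.

**Proposition 2.** *Assume (C1)–(C3), fix $\zeta$, and let $A_r=3.5\cdot2^\gamma\,8^{(3\gamma+1)\ell r}$. Then*
$$\mathcal R(g)\le C\sum_{r\ge1}e^{-cr^2}\{\Phi_g(A_r)+\Phi_g(-A_r)\}.$$

Next we define the noise-free benchmarks. The *labels* of an edge $g$ are the values of $\chi_g$ on $\Gamma\cap\Omega$. They determine the data when $\varepsilon=0$ and $f_0,f_1$ are known. For $0<\vartheta\le1$, let
$$\mathcal R_0(g,\vartheta)=\inf_{\widetilde g}\ \sup_{\|\eta\|_\gamma\le\vartheta}\ \int_{[-1,1]^m}|\widetilde g-(g+\eta)|^q,$$
where $\widetilde g$ is computed from the exact labels of $g+\eta$ and may use knowledge of $g$. A finer benchmark is the ambiguity left by the labels of a single edge:
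$$\mathcal D(g,\vartheta)=\sup\Big\{\int_{[-1,1]^m}|\eta|^q:\ \|\eta\|_\gamma\le\vartheta,\ g+\eta\text{ and }g\text{ have the same labels}\Big\}.$$
The following theorem is our main result.

**Theorem 1.** *Fix $0<\vartheta\le1$. The following statements hold for every grid and every noise satisfying (C3).*

*(a) Under (C1) and (C2),*
$$\mathcal R(g)\le C\,\mathcal R_0(g,\vartheta).$$

*(b) If (C1) and (C2) hold for all the sub-pixel shifts $g+\theta/n$, $0\le\theta\le1$, then*
$$\int_0^1\mathcal R(g+\theta/n)\,d\theta\le C\int_0^1\mathcal D(g+\theta/n,\vartheta)\,d\theta.$$

Thus any rate that can be attained from exact labels, uniformly over a Hölder ball around $g$, is attained at $g$ by (5) under all stationary Gaussian noises of bounded variance. The next theorem shows how correlation affects the tail of the error.

**Theorem 2.** *(a) Assume (C1)–(C3). Let $\rho>0$ be such that $\mathcal E_g(s,d)$ is empty for all $d$ whenever $s^\gamma\ge\rho$. One can always take $\rho=n^{-1}+(\min_in_i)^{-\gamma}$. Then, for all $u_0\in U$ and $M\ge2$,*
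$$P\{|\widehat g(u_0)-g(u_0)|>M\rho\}\le Ce^{-c\log^2M}.$$

*(b) Let $f_0=-a/2$ and $f_1=a/2$. For each integer $M\in[2,n/2]$ there is a stationary Gaussian noise of variance $\sigma^2$ under which every estimator $\widetilde g$ satisfies*
$$\max_{g\in\{0,\,M/n\}}P\{|\widetilde g(u_0)-g(u_0)|\ge M/(2n)\}\ge ce^{-C\log^2M}.$$

A variance bound cannot replace (C3), even if one of Gaussianity and stationarity is kept. The Gaussian noise $X(\chi_g-\chi_{g'})$, with a single normal variable $X$, prevents consistent testing between $g$ and $g'$ when $f_0$ and $f_1$ are constant. For a stationary bounded example, take a square wave in $y$ with values $\pm a/2$, period 10 and uniform phase. With positive probability it adds exactly one upward step to the image, and this step cannot be told apart from a true horizontal edge of jump $a$.

### 3.2. Explicit rates and image denoising

In the following cases the empty slabs can be counted.

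**Theorem 3.** *Fix $0<\vartheta\le1$. In (a) and (b), assume (C3), $q<1+m/\gamma$, and $N^{1/(\gamma+m)}\le n_i\le Ln$ for all $i$.*

*(a) Let $\gamma=2$, and assume (C1) and (C2). Suppose that, for a fixed $L'$ and all Borel sets $S$,*
$$|\{u\in[-3/4,3/4]^m:\nabla g(u)\in S\}|\le L'|S|.$$
*Then $\mathcal R(g)\le CN^{-2q/(2+m)}$.*

*(b) Let $\gamma>1$. Suppose that (C1) and (C2) hold for all the edges $g_{\omega,\theta}(u)=g(u)+\omega\cdot u+\theta/n$, with $\omega\in[-\vartheta,\vartheta]^m$ and $\theta\in[0,1]$. Then the average of $\mathcal R(g_{\omega,\theta})$ over $(\omega,\theta)$ is at most $CN^{-\gamma q/(\gamma+m)}$.*

*(c) For every $g$ and every grid with $n\ge2/\vartheta$, we have $\mathcal R_0(g,\vartheta)\ge cN^{-\gamma q/(\gamma+m)}$.*

By the inverse function theorem, the condition in (a) holds for some $L'$ when $g$ has a continuous nonsingular Hessian. For $m=2$ and $n_1=n_2=n$, the mean error is then $O(n^{-3/2})$, or $O(n^{-1/2})$ pixel widths. For $m=1$ and $n_1=n$, it is $O(n^{-4/3})$, with no logarithmic factor. In (b), the components of $\omega$ represent a tilt and a drift of the camera. By (c), these orders cannot be improved uniformly over any Hölder ball, even without noise.

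Finally, we return to denoising. Suppose that $f_0$ and $f_1$ have Hölder norms of order $\beta\ge1$ at most $L$. For $z=(u,y)$ in $\Omega_0=U\times[-3/4,3/4]$, consider the two cubes of half-width $h$ centered at $(u,y\pm(mL+2)h)$. On each cube, fit a polynomial in $z$ of the largest degree less than $\beta$ by least squares, and evaluate it at $z$. Let $\widehat f(z)$ be the upper fit if $y>\widehat g(u)$ and the lower fit otherwise, truncated to $[-L,L]$. Let $V(h)$ be the supremum over $z$ of the variances of the two untruncated fits.

**Theorem 4.** *Assume (C1)–(C3) and the above condition on $f_0,f_1$, and take $q=1$. If $C/\min(n,n_1,\dots,n_m)\le h\le c$, then*
$$E\int_{\Omega_0}(\widehat f-f)^2\le C\{\mathcal R(g)+h^{2\beta}+V(h)\}.$$
*If the noise is stationary with a spectral density bounded by a fixed constant, then $V(h)\le C/(Nh^{m+1})$.*

By Theorem 1, the first term is at most a constant times the noise-free benchmark. Hence the correlation enters the resulting bound only through $V(h)$, which would be present in an image with no edge.

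## 4. Conclusion

We have shown that a smooth, sharp edge can be located under any stationary Gaussian noise as accurately, up to a constant, as from noise-free pixels, in the local minimax sense of Theorem 1. The difficulty of separating correlation from the mean therefore concerns the smooth part of the image. For the edge, correlation changes the tail of the error but not the order of the risk.

The results have several limitations. The estimator requires $\gamma$, $L$ and $a$, and adaptation to them is open. We treat one edge that is a graph, sampled at points, so junctions and blur are not covered. The constants in (2) were chosen to keep the proofs short and are far too large for images of ordinary size. For this reason no numerical study is reported. Practical versions of the filters (3) and (4) are a natural subject for further work.

## Appendix A

### Appendix A.1. Proof of Proposition 1

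**The bounds (6).** Both filters have total weight zero. For (3), the absolute weights sum to at most 2, and
$$\|w\|_*\le\frac2H\sup_x\Big|\sum_{k=1}^\lambda\frac{\sin((2k-1)x)}{2k-1}\Big|\le\frac Cr.$$
Here we used the uniform boundedness of the Fourier partial sums of a square wave, and $H\ge\frac12\log\lambda\ge r$.

For (4), we have $\sum|\kappa|=1$ and hence $|\widehat\kappa|\le1$. Therefore
$$|\widehat w|=2\Big|\sum_k\mu_k\widehat\kappa\,|\widehat\kappa|^{2k}\Big|=\frac{2\,|T_{2r+1}(|\widehat\kappa|)|}{2r+1}\le\frac2{2r+1}.$$
The $\mu_k$ alternate in sign, so
$$\sum_k|\mu_k|=\frac{|T_{2r+1}(\mathrm i)|}{2r+1}\le\frac{(1+\sqrt2)^{2r+1}}3\le6^r.$$
This proves (6).

**A counting bound.** For the rest of this proof, replace $u$ by $(u-u_0)/b$ and $y$ by $y/\delta$, and rescale $g,p,\tau$ accordingly. Both filters are supported on affine combinations of the $z_Q^\pm$, so their form is unchanged. The cells now partition $[-1,1]^m$ and have side $2\lambda^{-3}$. Also $|g-\tau|\le1$ on $B(0,2r+1)$. Write $[P]$ for the largest absolute coefficient of a polynomial $P$.

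The inequality of Brudnyi and Ganzburg (1973) states that, for $P$ of degree at most $\ell$ and measurable $S\subset[-1,1]^m$,
$$\sup_{[-1,1]^m}|P|\le(4m2^m/|S|)^\ell\sup_S|P|.$$
By equivalence of norms, it gives $|\{u\in[-1,1]^m:|P(u)|\le x\}|\le C(x/[P])^{1/\ell}$. If a cell is within distance $2\lambda^{-2}$ of a point where $|P|\le x$, then $|P|\le x+C[P]\lambda^{-2}$ on the whole cell. Since at least half of the cells are occupied,
$$\frac1J\,\#\big\{\text{cells within distance }2\lambda^{-2}\text{ of }\{|P|\le x\}\big\}\le C\Big(\frac x{[P]}+\lambda^{-2}\Big)^{1/\ell}.\tag{A1}$$
Recall also that $\lambda^{-1/\ell}=8^{-r}$.

**Flat case.** Fix an occupied cell $Q$. For $s\in[1-\lambda,\lambda]$, let $\varphi(s)$ be the value of $y-p(u)$ at $z_Q^-+s\Delta_Q$. The $u$-coordinates of these points form a segment within distance $2\lambda^{-2}$ of $Q$. The second derivatives of $p$ are at most $C\lambda^2$ there, so $|\varphi''|\le C\lambda^{-4}$. Hence, for large $r$,
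$$\big|\varphi(s)-\varphi(0)-s\{\varphi(1)-\varphi(0)\}\big|\le C\lambda^{-2}\le1/2.$$
Since $\varphi(0)\in[-5,-2]$ and $\varphi(1)\in[2,5]$, we obtain
$$3/2\le\varphi(k)\le10\lambda,\qquad-10\lambda\le\varphi(1-k)\le-3/2,\qquad1\le k\le\lambda.$$

If $\tau=p$, all positive weights lie above the edge and all negative weights lie below it. Thus $\langle w,\chi_g\rangle=1$.

Now let $[p-\tau]\ge\lambda^2$, and write $y-g=\varphi+(p-\tau)+(\tau-g)$. If $|p-\tau|>10\lambda+1$ along the segment, then all the points attached to $Q$ lie on one side of the edge, and $Q$ contributes zero to $\langle w,\chi_g\rangle$. Any other cell contributes at most $1/J$ in absolute value. By (A1), $|\langle w,\chi_g\rangle|\le C8^{-r}$.

**Curved case.** For a displacement $v=(v_u,v_y)$ with $|v_u|\le2r$, define
$$S(v)=\sum_z\kappa(z)\chi_g(z+v),\qquad P_v(u)=p(u)+v_y-\tau(u+v_u).$$
The value of $y-g(u)$ at $z_Q^\pm+v$ differs from $P_v(u^\pm)$ by at most 6. So $Q$ contributes zero to $S(v)$ unless $|P_v|\le6$ somewhere in $Q$. By (A1),
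$$[P_v]\ge\lambda\quad\Longrightarrow\quad|S(v)|\le C8^{-r}.\tag{A2}$$

Let $X_1,X_1',X_2,X_2',\dots$ be independent and uniform on the $2J$ points $z_Q^\pm$. For $1\le k\le r$, put $W=\sum_{l=1}^k(X_l-X_l')$. Then
$$|\langle\kappa*(\kappa*\check\kappa)^{*k},\chi_g\rangle|\le E|S(W)|\le C8^{-r}+P\{[P_W]<\lambda\}.\tag{A3}$$

To bound the last probability, choose $\alpha$ with $|\alpha|\ge2$ and $|p_\alpha|>\lambda^2$, and choose $i$ with $\alpha_i\ge1$. Condition on $W'=W-X_1$, which is independent of $X_1$. Let $u_1\in[-1,1]^m$ be the $u$-coordinate of $X_1$. Then
$$(\partial_iP_W)(-u_1)=(\partial_ip)(-u_1)-(\partial_i\tau)(W'_u).$$
The last term does not depend on $u_1$. Hence the right-hand side is a polynomial in $u_1$ with a coefficient exceeding $\lambda^2$ in absolute value. If $[P_W]<\lambda$, this polynomial has absolute value at most $C\lambda$ at $u_1$. The cell containing $u_1$ is uniform among the occupied cells, so (A1) gives $P\{[P_W]<\lambda\}\le C8^{-r}$.

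Combining (A3) with $\sum|\mu_k|\le6^r$ yields
$$|\langle w,\chi_g\rangle-2S(0)|\le C(3/4)^r.$$
If $\tau=p$, then $2S(0)=1$. If $[p-\tau]\ge\lambda^2$, then (A2) applies with $v=0$. This proves (i) and (ii). ∎

### Appendix A.2. Proof of Proposition 2

Fix $u_0$, and let $\tau$ be the Taylor polynomial of $g$ at $u_0$ of degree $\ell$. Let $\mathcal P_{jr}$ be the set of polynomials with
$$p_\alpha\in b^{\gamma-|\alpha|}\mathbb Z\ \text{ for all }\alpha,\qquad[p-\tau]_{h_j}\le(2L+1)h_j^\gamma.$$
This set is not random. Since $h_j/b=\lambda^K$, it has at most $Ce^{Cr}$ elements. Rounding the coefficients of $\tau$ gives $p^*_{jr}\in\mathcal P_{jr}$ with
$$[p^*_{jr}-\tau]_b\le b^\gamma,\qquad[p^*_{jr}-\tau]_{h_j}\le h_j^\gamma.$$

Below, $r\ge r_0$ for a sufficiently large constant $r_0$. On $B(u_0,(2r+1)b)$, both $|g-\tau|$ and $|p^*_{jr}-\tau|$ are at most $C(2r+1)^\gamma b^\gamma\le\delta/2$. In particular, $|g-p^*_{jr}|\le\delta$ there.

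**Step 1: the means.** The members of $\mathcal P_{jr}$ have coefficients bounded by $3L+1$. So the filter $w$ of a resolved $p\in\mathcal P_{jr}$ is supported within distance $C\lambda(b+\delta)\le C/\lambda$ of $(u_0,p(u_0))$. For $p=p^*_{jr}$, this support lies in $\Omega$.

Suppose that the support lies in $\Omega$, and that $z'\in\Omega$ is within $C/\lambda$ of it. Then (6) and (C2) give
$$|\langle w,f\rangle-(f_1-f_0)(z')\langle w,\chi_g\rangle|\le C6^r/\lambda\le C(3/4)^r.$$
For $p=p^*_{jr}$, take $z'=(u_0,g(u_0))$ and apply Proposition 1(i), with $p^*_{jr}$ as the approximating polynomial. For distant $p$, apply Proposition 1(ii). We obtain
$$|\langle w,f\rangle|\ge\frac{3a}4\ \text{ if }p=p^*_{jr},\qquad|\langle w,f\rangle|\le\frac a4\ \text{ if }[p-\tau]_b\ge\lambda^3b^\gamma.\tag{A4}$$

**Step 2: the noise.** By (C3), (6) and Chernoff's bound, a filter of index $r$ satisfies $P\{|\langle w,\varepsilon\rangle|\ge a/4\}\le2e^{-cr^2}$. Let $\mathcal N_{jr}$ be the event that $|\langle w,\varepsilon\rangle|<a/4$ for all $r'\ge r$ and all resolved members of $\mathcal P_{jr'}$ whose filters are supported in $\Omega$. Then
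$$P(\mathcal N_{jr}^c)\le\sum_{r'\ge r}Ce^{Cr'-cr'^2}\le Ce^{-cr^2},$$
with new constants in the last expression.

**Step 3: one step of the recursion.** Let $G_j$ be the event $[p_j-\tau]_{h_j}\le Lh_j^\gamma$. The event $G_0$ always holds. Suppose that $p^*_{jr}$ is resolved, and that $G_j$ and $\mathcal N_{jr}$ occur.

By (A4), $p^*_{jr}$ is accepted. Hence $p_{j+1}$ is accepted at some $r'\ge r$, with parameters $\lambda'$ and $b'$. On $G_j$ it belongs to $\mathcal P_{jr'}$, so (A4) forces $[p_{j+1}-\tau]_{b'}<\lambda'^3b'^\gamma$. By the choice of $K$,
$$[p_{j+1}-\tau]_{h_{j+1}}\le\lambda'^3(b'/h_{j+1})^{\gamma-\ell}h_{j+1}^\gamma\le2h_{j+1}^\gamma\le Lh_{j+1}^\gamma.$$
We have proved that
$$P(G_j\setminus G_{j+1})\le Ce^{-cr^2}\quad\text{whenever }r\ge r_0\text{ and }p^*_{jr}\text{ is resolved}.\tag{A5}$$
The recursion always satisfies $|p_{i+1}(u_0)-p_i(u_0)|\le(L+1)h_i^\gamma$. Therefore
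$$|\widehat g(u_0)-g(u_0)|\le(3L+2)h_j^\gamma\quad\text{on }G_j.\tag{A6}$$

Let $r_j$ be the smallest $r\ge r_0$ for which $p^*_{jr}$ is not resolved. Then $P(G_j\setminus G_{j+1})\le Ce^{-cr_j^2}$. This follows from (A5) at $r_j-1$ if $r_j>r_0$, and is trivial if $r_j=r_0$. If all the $G_j$ occur, the error is zero. Splitting according to the first one that fails gives
$$E|\widehat g(u_0)-g(u_0)|^q\le C\sum_{r\ge r_0}e^{-cr^2}\sum_{j\ge0}h_j^{\gamma q}\,I\{p^*_{jr}\text{ is not resolved}\}.\tag{A7}$$

**Step 4: integration over $u_0$.** Put $s=b/(2\lambda^3)$, which is a power of 2. The cells have side $4s$, and
$$A_rs^\gamma=3.5\,\delta,\qquad s^\gamma\le\delta/2,\qquad(1+A_r)s^\gamma\le4\lambda^{-2}\le\zeta.$$
Let $\mathcal E=\mathcal E_g(s,A_rs^\gamma)\cup\mathcal E_g(s,-A_rs^\gamma)$.

Suppose that some $u\notin\mathcal E$ is at distance less than $s$ from the center of a cell. Then there are pixels over that cell with $\pm(y-g)\in[3\delta,4\delta]$, one for each sign, so the cell is occupied for $p^*_{jr}$. Consequently, if $p^*_{jr}$ is not resolved, then $\mathcal E$ covers a fraction at least $2^{-m-1}$ of $B(u_0,b)$. By Fubini's theorem and Markov's inequality, the set of such $u_0$ has measure at most $2^{m+1}|\mathcal E|$.

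Now integrate (A7). For fixed $r$, different $j$ give different $s$, and $h_j^{\gamma q}\le e^{Cr}s^{\gamma q}$. The factor $e^{Cr}$ is absorbed by $e^{-cr^2}$, and the proposition follows. ∎

### Appendix A.3. Proof of Theorem 1

We first show that empty slabs produce edges which noise-free data cannot separate.

**Lemma A1.** *There is a choice of $\zeta$, depending on $m,\gamma,\vartheta$, with the following property. For every $g$ and $A$, there is a function $\eta_0$ with $\|\eta_0\|_\gamma\le\vartheta/2$, equal to zero if $A=0$, such that*
$$\Phi_g(A)\le C(1+|A|)^{m/\gamma}\,\mathcal D(g+\eta_0,\vartheta/2).$$

*Proof.* Fix a smooth function $\psi$ with values in $[0,1]$, equal to 1 on $B(0,1/2)$ and supported in $B(0,1)$. There is a constant $C_0\ge1$ such that, for any finite family of disjoint cubes $B(u_i,t_i)$ with $t_i\le1$,
$$\Big\|\sum_it_i^\gamma\,\psi\big((\cdot-u_i)/t_i\big)\Big\|_\gamma\le C_0.$$
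This holds because each term has bounded norm, and any two points meet the supports of at most two terms. Choose $C_1\ge2$ with $C_0C_1^{-\gamma}\le\vartheta/2$. Put $\Lambda=C_1(1+|A|)^{1/\gamma}$ and $\zeta=(4C_1)^{-\gamma}$. Every scale $s$ in $\Phi_g(A)$ then satisfies $\Lambda s\le1/4$.

Keep finitely many scales that carry at least half of the sum $\Phi_g(A)$, and go through them in decreasing order. At scale $s$, select points $u\in\mathcal E_g(s,As^\gamma)$ one at a time, for as long as $B(u,\Lambda s)$ can be taken disjoint from all the cubes already selected. This gives finitely many pairs $(u_i,s_i)$. By maximality, $\mathcal E_g(s,As^\gamma)$ is covered by the cubes $B(u_i,2\Lambda s_i)$ with $s_i\ge s$. Summing over the dyadic scales gives
$$\Phi_g(A)\le C\Lambda^m\sum_is_i^{\gamma q+m}.$$

Define
$$\eta_0=A\sum_is_i^\gamma\,\psi\Big(\frac{\cdot-u_i}{\Lambda s_i}\Big),\qquad\eta=\frac\vartheta{2C_0}\sum_is_i^\gamma\,\psi\Big(\frac{\cdot-u_i}{s_i}\Big).$$
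Both functions have Hölder norm at most $\vartheta/2$. The edges $g+\eta_0$ and $g+\eta_0+\eta$ differ only over the cubes $B(u_i,s_i)$. On such a cube, $\eta_0=As_i^\gamma$ and $0\le\eta\le s_i^\gamma$, so the region between the two edges lies in an empty slab (7). Hence they have the same labels. Finally, $\int|\eta|^q\ge c\sum_is_i^{\gamma q+m}$. ∎

An estimator based on labels returns the same answer for two edges with the same labels. By the triangle inequality,
$$\mathcal D(g+\eta_0,\vartheta/2)\le2^q\,\mathcal R_0(g,\vartheta)\quad\text{whenever }\|\eta_0\|_\gamma\le\vartheta/2.\tag{A8}$$
Proposition 2, Lemma A1 and (A8) give
$$\mathcal R(g)\le C\,\mathcal R_0(g,\vartheta)\sum_re^{-cr^2}(1+A_r)^{m/\gamma}.$$
The series converges because $A_r\le e^{Cr}$. This proves (a).

For (b), note that $\mathcal E_{g+\theta/n}(s,d)=\mathcal E_g(s,d+\theta/n)$, and that this set is periodic in $d$ with period $1/n$. Therefore, for every $A$,
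$$\int_0^1\Phi_{g+\theta/n}(A)\,d\theta=\int_0^1\Phi_{g+\theta/n}(0)\,d\theta.$$
Integrate Proposition 2 over $\theta$, and apply Lemma A1 with $A=0$. ∎

### Appendix A.4. Proof of Theorem 2

**(a)** If $s\ge1/\min_in_i$ and $s^\gamma\ge1/n$, every slab (7) contains a pixel. This justifies the stated choice of $\rho$.

We may assume that $M$ is large. Let $j_1$ be the smallest $j$ with $(3L+2)h_j^\gamma\le M\rho$. By (A6), the probability in question is at most $\sum_{j<j_1}P(G_j\setminus G_{j+1})$.

For $j=j_1-1-k$, we have $h_j^\gamma\ge c2^kM\rho$. The scale $s$ in Step 4 of Appendix A.2 satisfies $s^\gamma\ge e^{-Cr}h_j^\gamma$. So there is an $r\ge\max\{r_0,\,c(k+\log M)\}$ with $s^\gamma\ge\rho$. For this $r$, Step 4 shows that $p^*_{jr}$ is resolved. By (A5), the probability is at most
$$\sum_{k\ge0}Ce^{-c(k+\log M)^2}\le Ce^{-c\log^2M}.$$

**(b)** The two mean images differ by $D(z)=aI\{1\le ny\le M\}$. Let $G(\xi)=a|\sum_{k=1}^Me^{2\pi\mathrm ik\xi}|$. The usual bound for the Dirichlet kernel gives $G_1:=\int_0^1G\le Ca\log M$.

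Take Gaussian noise that depends only on $y$ and is stationary in the index $ny$, with spectral density $\sigma^2G/G_1$ on $[0,1]$. The data then reduce to a single column. For weights $w$ on that column, write $W(\xi)=\sum_yw(y)e^{2\pi\mathrm iny\xi}$. By Parseval's identity and the Cauchy–Schwarz inequality,
$$\langle w,D\rangle^2\le\Big(\int_0^1|W|G\Big)^2\le G_1\int_0^1|W|^2G=\frac{G_1^2}{\sigma^2}\operatorname{Var}\langle w,\varepsilon\rangle.$$
Thus the Mahalanobis distance between the two Gaussian laws is at most $G_1/\sigma$. Every test between them has maximal error probability at least
$$P\{N(0,1)>G_1/(2\sigma)\}\ge ce^{-C\log^2M}.$$
An estimate with error less than $M/(2n)$ identifies the edge, so (b) follows. ∎

### Appendix A.5. Proof of Theorem 3

For (a) and (b), it suffices to prove that, uniformly in $d$,
$$|\mathcal E_g(s,d)|\le\frac C{Ns^{\gamma+m}}\quad\text{for }s\ge CN^{-1/(\gamma+m)},\tag{A9}$$
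where in (b) the left-hand side is averaged over the edges $g_{\omega,\theta}$. Indeed, since $\gamma q<\gamma+m$, Proposition 2 then bounds the risk by
$$C\sum_{s\text{ dyadic}}s^{\gamma q}\min\{1,(Ns^{\gamma+m})^{-1}\}\le CN^{-\gamma q/(\gamma+m)}.$$
We prove (A9) by two standard devices from the theory of uniform distribution.

**(a)** Choose $s'=cs\le s$ so that $g$ is within $s^2/2$ of its tangent plane at $u$ on $B(u,s')$. In the range of (A9), we may assume $n_is'\ge1$. Let $v_0$ be a grid value nearest to $u$, and let $\nu_i=\lceil n_is'/2\rceil$. The grid values $v_0+(k_i/n_i)_i$ with $|k_i|<\nu_i$ all lie in $B(u,s')$.

Put $\xi_i=n\,\partial_ig(u)/n_i$ and $x=ns^2/2$. If $u\in\mathcal E_g(s,d)$, there is a real number $\phi$ such that $\operatorname{dist}(\phi+k\cdot\xi,\mathbb Z)>x$ for all these $k$. In particular, $x<1/2$.

The periodic function $\Psi=(1-\operatorname{dist}(\cdot,\mathbb Z)/x)_+$ has Fourier coefficients $\Psi_l\ge0$, with $\Psi_0=x$ and $\sum_l\Psi_l=1$. The Fejér kernel
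$$\mathcal F(\xi)=\sum_k\prod_i(1-|k_i|/\nu_i)_+\,e^{2\pi\mathrm ik\cdot\xi}$$
is nonnegative, has mean 1 on the torus, and satisfies $\mathcal F(0)=\prod_i\nu_i$. Summing $\Psi(\phi+k\cdot\xi)=0$ against the Fejér weights gives $\sum_l\Psi_le^{2\pi\mathrm il\phi}\mathcal F(l\xi)=0$. Hence
$$cNs^{m+2}\le x\prod_i\nu_i\le\sum_{l\ne0}\Psi_l\,\mathcal F(l\xi).$$

The right-hand side does not involve $\phi$, and has mean at most 1 over the torus. The image of Lebesgue measure on $[-3/4,3/4]^m$ under $u\mapsto\xi\bmod1$ has bounded density. This is because $\nabla g$ has density at most $L'$ on $[-L,L]^m$, and $n/n_i\ge1/L$. Markov's inequality gives (A9).

**(b)** Fix $u$. Whether the slab is empty depends on $(\omega,\theta)$ only through $\theta$ and $\xi=(n\omega_i/n_i)_i\bmod1$. The vector $\xi$ has bounded density, so at the cost of a constant factor we may take it to be uniform.

For distinct grid values $v=(k_i/n_i)_i$, the variables $ng(v)+nd+k\cdot\xi+\theta\bmod1$ are then uniform and pairwise independent. At least $\prod_i(n_is)$ grid values lie in $B(u,s)$. Over each of them, the slab contains a pixel with probability $\min(1,2ns^\gamma)$. If this probability is 1, the slab is never empty. Otherwise, Chebyshev's inequality shows that it is empty with probability at most $1/(2Ns^{\gamma+m})$. Integrating over $u$ gives (A9).

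**(c)** Integrate the number of pixels in the slab (7), with $d=\theta/n$, over $\theta\in[0,1]$ and $u\in[-3/4,3/4]^m$. The result is at most
$$2ns^\gamma(2s)^m\prod_i(2n_i+1)\le CNs^{\gamma+m}.$$
Take a dyadic $s$ within a factor 2 of a sufficiently small multiple of $N^{-1/(\gamma+m)}$. Then $|\mathcal E_{g+\theta/n}(s,0)|\ge c$ for some $\theta$, and so $\Phi_{g+\theta/n}(0)\ge cN^{-\gamma q/(\gamma+m)}$. Apply Lemma A1 to $g+\theta/n$ with $A=0$, and then (A8) with $\eta_0=\theta/n$. ∎

### Appendix A.6. Proof of Theorem 4

The function $g$ is $mL$-Lipschitz. Hence the upper cube lies entirely above the edge if $y>g(u)$, and the lower cube lies entirely below it if $y\le g(u)$. Both cubes lie in $\Omega$ when $h\le c$.

After rescaling, the normalized Gram matrix of each fit is a Riemann sum for a fixed positive definite matrix. It is therefore uniformly invertible when $h\min(n,n_1,\dots,n_m)\ge C$. So each fit has at most $CNh^{m+1}$ weights, each of size at most $C/(Nh^{m+1})$. The fits reproduce polynomials of degree less than $\beta$. Thus the fit on the correct side, which is a nonrandom choice, has bias at most $Ch^\beta$ and variance at most $V(h)$.

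If $\widehat g$ selects the correct side, the error of $\widehat f(z)$ is at most the error of that fit. Otherwise, $y$ lies between $g(u)$ and $\widehat g(u)$, and the squared error is at most $4L^2$. Integrating over $\Omega_0$ proves the first claim.

For a bounded spectral density, the variance of a fit is at most a constant times the sum of its squared weights. That sum is at most $C/(Nh^{m+1})$, which proves the second claim. ∎
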